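# EXPLOITING STATE SIMILARITY WITHOUT MATCHING ACTIONS

Claude

*Autonomous unpublished manuscript*

### Sample Complexity and Regret in Episodic MDPs of Bounded Width

**Keywords:** reinforcement learning, Markov decision process, state similarity, sample complexity, regret

**Abstract:** This paper asks what a learner gains from being told only which states have similar optimal value. At each of $H$ steps the states carry one of $C$ colors, and nothing relates the $A$ actions of one state to those of another. There is no simulator and no policy class. We consider episodic MDPs in which each single deterministic policy is concentrated on $m$ states per step, while the total number of states is arbitrary. Suppose that the value differences within a color and the probability outside these $m$ states are at most $\varepsilon/(100H^2)$. Then a polynomial-time algorithm finds an $\varepsilon$-optimal policy in $(Cm+CA+mA)/\varepsilon^2+CmA/\varepsilon$ episodes, up to logarithms and powers of $H$. For logarithmic horizons and $A\ge\log_2(40m)$, all four terms are necessary. When both errors vanish, we also obtain regret of order $A\sqrt{CmT}$ in $T$ episodes, up to the same factors. For large $T$, the linear dependence on $A$ is unavoidable. Finally, exponential lower bounds show that these results fail if only the optimal policies are concentrated, or if there are no episodes.

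## 1 INTRODUCTION

Without side information, learning in a Markov decision process (MDP) takes a number of episodes proportional to the number of state-action pairs (Domingues et al., 2021). Often, however, one can tell that two situations are about equally good, without knowing how good they are or what to do in either.

(Ortner, 2010) models similarity by *colors* and shows how colors on actions improve regret bounds. That paper leaves open how colors on *states* could be used at all. One difficulty is that different states have different actions, so a move that worked in one state cannot simply be repeated in another.

Existing guarantees avoid this difficulty in one of three ways.

- They assume that the actions of similar states are matched (Ravindran and Barto, 2004; Li et al., 2006; Dong et al., 2022).
- They assume a model, or a simulator that can be reset to a given state (Tsitsiklis and Van Roy, 1996; Weisz et al., 2021; Mhammedi et al., 2024).
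- They assume a small class that contains an optimal policy (Jiang et al., 2017; Dann et al., 2018).

We assume none of these. States of the same color have close optimal values, but their rewards, transitions and best actions may be unrelated. The learner must then find a good action separately in the states that its final policy visits. The question is whether it must also explore all the others.

We show that it need not, provided that every single policy visits few states. We call this number $m$ the *width*. Deterministic transitions from a fixed initial state give width 1, although $A^{H-1}$ states may be reachable at step $H$.

In Section 2 we show that for sufficiently accurate colors the sample complexity is

$$\Lambda:=\frac{Cm+CA+mA}{\varepsilon^2}+\frac{CmA}{\varepsilon},$$

up to logarithms and powers of $H$. The lower bound requires a logarithmic horizon and $A\ge\log_2(40m)$. The number of states does not appear. Moreover, for small $\varepsilon$ only pairwise products of $C$, $m$ and $A$ matter. To our knowledge, no bound independent of the number of states was known for stochastic MDPs with this information alone.

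Section 3 treats regret. For exact colors and width we obtain a bound of order $A\sqrt{CmT}$. We also show that for large $T$ the order $A\sqrt{mT}$ is necessary, even with one color per step. Thus the usual factor $\sqrt A$ cannot be achieved. Section 4 shows that it does not suffice to bound the width of optimal policies. It also shows that no comparable guarantee holds in the average reward setting of (Ortner, 2010).

Several ingredients come from earlier work. Returning to representative states of a class and exploring from there is the heuristic behind Go-Explore (Ecoffet et al., 2021). Descending only where values are uncertain appears in (Krishnamurthy et al., 2016), and fixing a policy from front to back in (Ross and Bagnell, 2010). Spreading random actions over similar states is used by (Lee et al., 2023) for bandits with matched actions. We also use action elimination (Even-Dar et al., 2006), errors of relative size $1/H$ per step (Azar et al., 2017), and moment matching (Cai and Low, 2011).

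## 2 COLORED STATE MDPS

An episodic MDP has disjoint countable layers of states $S_1,\dots,S_{H+1}$. Each episode starts from a fixed distribution on $S_1$ and ends in $S_{H+1}$. Each nonterminal state has $A$ actions, numbered arbitrarily. Action $a$ in $s\in S_h$ gives a random reward with mean $r(s,a)$ and leads to a state in $S_{h+1}$ drawn from $p(\cdot|s,a)$. Rewards are nonnegative and sum to at most 1 along every path. The learner knows none of these distributions, but it recognizes states that it has seen before.

We write $pf(s,a):=\sum_{s'}p(s'|s,a)f(s')$. Let $V^*$ be the optimal value function, $Q^*:=r+pV^*$, and $\Delta(s,a):=V^*(s)-Q^*(s,a)\in[0,1]$. Policies are deterministic. The *loss* of a policy $\pi$ is the optimal expected return minus that of $\pi$. By telescoping,

$$\mathrm{loss}(\pi)=\sum_{h=1}^H\mathbb E_\pi\,\Delta\big(s_h,\pi(s_h)\big).\tag{1}$$

A policy is *$\varepsilon$-optimal* if its loss is at most $\varepsilon$. A *prefix for layer $h$* is a policy on the layers before $h$.

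With each state $s$ the learner observes a color $c(s)$. Different layers use different colors.

**Assumption 1.** *Each layer has at most $C$ colors, and $c(s)=c(s')$ implies $|V^*(s)-V^*(s')|\le\theta$.*

**Assumption 2.** *For each policy and each layer $h\le H$ there is a set of at most $m$ states that contains $s_h$ with probability at least $1-\xi$.*

The set may depend on the policy. The learner knows $C$, $m$, $A$ and $H$. The notation $\tilde O$ hides logarithms and powers of $H$.

### 2.1 Algorithm

For each color the algorithm keeps an interval $[L(c),U(c)]$, initially $[0,1]$, that is meant to contain the values of all states of that color. We regard $L$, $U$ and $W:=U-L$ as functions on states, with $L=U=0$ on $S_{H+1}$.

The main procedure, Prune in Figure 1, eliminates bad actions in the states reached by a prefix. It first checks whether these actions lead to colors with wide intervals. If so, it follows the uncertainty to a layer where some interval can be narrowed, narrows it, and starts again.

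Two observations keep this cheap. Following the uncertainty needs only estimates with small relative error. And the value of a color can be found by trying about $A$ random actions *in total*, spread over its states.

Given a target accuracy $\varepsilon$, a confidence $\delta$, and a parameter $\eta\le1/(100H)$ with $\theta,\xi\le\eta$, set

$$\gamma:=\frac1{20H},\qquad\beta_h:=40(H+1-h)\eta,\qquad\ell:=\Big\lceil c_0\log\frac{2CmAH}{\varepsilon\delta}\Big\rceil,$$

where $c_0$ is a sufficiently large constant. Note that $\gamma\beta_h\le2\eta$.

The procedures use only *candidate* actions, which must include all optimal actions. In this section all actions are candidates, and the remainder of each episode is played arbitrarily.

---

**Scout($\pi$)**, for a prefix $\pi$ for layer $h$:

1. Run $\lceil\ell m/(\gamma^2\eta)\rceil$ episodes with $\pi$, playing the first candidate in layer $h$. Let $\hat d$ be the empirical distribution on $S_h$. Let $K$ consist of those among the $m$ most frequent states that have $\hat d(s)\ge2\eta/m$. Set $q:=\hat d/(1+\gamma/3)$ on $K$.
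2. For $s\in K$ set $e(s):=\eta/(mq(s))$. For each candidate $a$, estimate $pW(s,a)$ by the mean $\hat w(s,a)$ of $\lceil\ell/(\gamma e(s))\rceil$ samples.
3. Let $\sigma(s)$ maximize $\hat w(s,\cdot)$. Outside $K$, let $\sigma(s)$ be the first candidate. Set
$$w(s):=\frac{\hat w(s,\sigma(s))+e(s)}{1-\gamma},\qquad z:=\sum_{s\in K}q(s)w(s).$$
Call $\pi$ *settled* if $z\le\beta_h$.

**Evaluate**, using the prefix and the data of the last Scout:

1. For each color $c$ in $K$, let $q_c$ be its $q$-mass and $w_c$ the $q$-weighted average of $w$ over it. Call $c$ *loose* if $W(c)>(1+4\gamma)w_c+4\eta$.
2. Sort the numbers $q_cW(c)^2$ of the loose colors as $u_1\ge u_2\ge\dots$. Select the first $j$ colors, where $j$ maximizes $ju_j$.
3. For each selected $c$ let $G_c:=\{s\in K: c(s)=c,\ w(s)\le(1+\gamma)w_c\}$. In each $s\in G_c$ with $q(s)\ge q(G_c)/(2m)$, draw $\lceil2A\ell q(s)/q(G_c)\rceil$ candidates independently and uniformly.
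4. Set $\alpha_c:=\gamma W(c)/4$. For each drawn pair estimate $r+pL$ and $r+pU$ from $\lceil\ell/\alpha_c^2\rceil$ samples. Let $\hat L_c$ and $\hat U_c$ be the largest estimates of each kind for color $c$. Intersect the interval of $c$ with $[\hat L_c-\alpha_c-\eta,\ \hat U_c+\alpha_c+\eta]$.

**Prune($\pi$)** repeats the following *pass*:

1. Run Scout($\pi$).
2. If $\pi$ is settled, set $b(s):=\eta/\sqrt{mq(s)}$ for $s\in K$. For each candidate estimate $r+pU$ by the mean $\hat Q(s,a)$ of $\lceil\ell/b(s)^2\rceil$ samples. Remove the candidates with
$$\hat Q(s,a)<\max_{a'}\hat Q(s,a')-2b(s)-w(s),$$
and **return** the remaining ones. States outside $K$ keep their candidates.
3. Otherwise extend a copy of $\pi$ by $\sigma$ and run Scout on it. Continue in this way until the extended prefix is settled. Then run Evaluate.

*Figure 1: The colored states algorithm.*

---

Samples are collected in *rounds*, so that Assumption 2 applies to every policy that is played. Suppose each $s\in K$ has a list of $k_s$ actions, each to be sampled $t_s$ times. In round $i$ the learner follows the prefix and plays the $i$-th listed action in the states that have one. In all other states of the layer it plays the first candidate. The round ends when each state with $k_s\ge i$ has been visited $t_s$ times.

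The overall algorithm sets $\eta:=\varepsilon/(100H^2)$ and starts with the empty prefix. For $h=1,\dots,H$ it calls Prune and extends the prefix by the first returned action in each state. The intervals are kept between calls.

### 2.2 Analysis

Each probabilistic statement below fails with conditional probability $e^{-\Omega(\ell)}$. We assume that all of them hold and take a union bound at the end. Let $d$ be the distribution on $S_h$ induced by the current prefix.

**Scouting.** We claim that

$$d(S_h\setminus K)\le6\eta,\qquad\text{and}\qquad\frac\eta m\le q(s)\le d(s)\le(1+\gamma)q(s)\quad\text{for }s\in K.\tag{2}$$

By Chernoff's bound, $|\hat d(s)-d(s)|\le\gamma d(s)/3$ whenever $d(s)\ge\eta/(2m)$. The lighter states can be partitioned into $O(m/\eta)$ groups of mass at most $\eta/m$. Each group has empirical mass below $2\eta/m$, so no lighter state lies in $K$. This gives the second part of (2).

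Let $K^*$ be the set from Assumption 2. Chernoff's bound gives $\hat d(K^*)\ge1-2\eta$, and hence $\hat d(K)\ge1-4\eta$. Splitting $K^*\setminus K$ into light and other states, we get

$$d(S_h\setminus K)\le\eta+\frac\eta2+\frac{4\eta}{1-\gamma/3}\le6\eta.$$

Next, Bernstein's inequality gives $|\hat w-pW|\le\gamma\,pW+e$. Thus for $s\in K$ and every candidate $a$,

$$pW(s,a)\le w(s),\qquad(1+\gamma)\,pW(s,\sigma(s))\ge(1-\gamma)w(s)-2e(s).\tag{3}$$

Also $\sum_{s\in K}q(s)e(s)\le\eta$. In layer $H$ we have $\hat w=0$, so $z\le\eta/(1-\gamma)\le\beta_H$. Hence every pass ends.

**The intervals are valid.** Assume inductively that $L\le V^*\le U$, and consider a selected color $c$. By Hoeffding's inequality, its estimates have error at most $\alpha_c$.

Each drawn pair satisfies $r+pL\le Q^*(s,a)\le V^*(s)$. By Assumption 1, the new lower bound therefore holds for all states of color $c$.

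The states in which actions are drawn carry at least half of $q(G_c)$, so at least $A\ell$ actions are drawn. Each is optimal for its state with probability at least $1/A$. Except with probability $e^{-\ell}$, one of them is optimal, and for that pair $r+pU\ge V^*(s)$. Hence the new upper bound is valid too.

**Evaluation narrows an interval.** By (3) and the definition of $G_c$, the new interval has length at most $(1+\gamma)w_c+2\eta+4\alpha_c$. Since $c$ is loose, this is at most

$$\frac{1+\gamma}{1+4\gamma}W(c)+\gamma W(c)\le(1-\gamma)W(c).$$

A loose color has $W(c)>4\eta$. Summed over all colors and all calls, the number of times a color is selected is therefore at most

$$P:=20CH^2\ln(1/\eta).$$

**There is always a loose color.** Suppose Evaluate is run in layer $h+1$. The preceding prefix had $z>\beta_h$ and was extended by $\sigma$. By (2) and (3), the expectation of $W$ in layer $h+1$ is at least $((1-\gamma)\beta_h-2\eta)/(1+\gamma)$. Applying (2) in layer $h+1$ gives

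$$\sum_cq_cW(c)\ge(1-3\gamma)\beta_h-8\eta\ge\beta_h-14\eta.$$

The current prefix is settled, so the colors that are not loose contribute at most

$$(1+4\gamma)\beta_{h+1}+4\eta\le\beta_h-28\eta.$$

The loose colors thus contribute at least $\eta$. By the Cauchy–Schwarz inequality $\sum_iu_i\ge\eta^2$, and consequently

$$ju_j\ge\frac{\eta^2}{1+\ln C}.\tag{4}$$

In particular, every pass that does not return selects at least one color.

**Pruning.** By Hoeffding's inequality and (3),

$$Q^*(s,a)-b(s)\le\hat Q(s,a)\le Q^*(s,a)+w(s)+b(s).$$

So no optimal action is removed, and each remaining action in $s\in K$ has $\Delta(s,a)\le4b(s)+2w(s)$. Further, $\sum_Kq(s)b(s)\le\eta$ by Cauchy–Schwarz. The returned sets $A'(s)$ therefore satisfy

$$\sum_sd(s)\max_{a\in A'(s)}\Delta(s,a)\le(1+\gamma)(4\eta+2\beta_h)+6\eta\le100H\eta.\tag{5}$$

**Number of episodes.** All lists have $k_s\le3A\ell$ and $t_s\ge\ell$. Suppose that $k_st_s\le Nq(s)$ for all $s$. A state taking part in round $i$ then has $t_s\le Nq(s)/i$. By Chernoff's bound the round lasts $O(N/i)$ episodes, so all rounds together last $O(N\ell)$ episodes.

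For Scout we may take $N=2mA\ell/(\gamma\eta)$, and for the elimination step $N=2mA\ell/\eta^2$.

In Evaluate, Markov's inequality gives $q(G_c)\ge\gamma q_c/2$. Moreover, $k_s\le2(A\ell+m)q(s)/q(G_c)$. The selected colors have disjoint sets of states and are sampled simultaneously. By (4) we may take

$$N=O\Big(\frac{(m+A)\ell^2}{\gamma^3u_j}\Big)=j\cdot O\Big(\frac{(m+A)\ell^3}{\gamma^3\eta^2}\Big).$$

Each pass runs Scout at most $H$ times. We have shown the following.

**Lemma 3.** *Consider $M$ successive calls of Prune that share $\eta$ and the intervals, and suppose no probabilistic statement fails. Then each call retains all optimal actions and satisfies (5). The calls make at most $M+P$ passes in total, and the number of episodes is at most*

$$O(H^3\ell^4)\cdot\Big(\frac{(M+P)mA}{\eta}+\frac{P(m+A)}{\eta^2}+\frac{MmA}{\eta^2}\Big).$$

Up to the first failure, the number of probabilistic statements is polynomial in $C,m,A,H,1/\varepsilon$ and $\ell$. For large $c_0$ they all hold with probability at least $1-\delta$. Taking $M=H$ and inserting (5) into (1) gives the main result.

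**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$, and let Assumptions 1 and 2 hold with $\theta,\xi\le\varepsilon/(100H^2)$. With probability at least $1-\delta$, the colored states algorithm returns an $\varepsilon$-optimal policy after at most*

$$O(H^9\ell^5)\cdot\Big(\frac{Cm+CA+mA}{\varepsilon^2}+\frac{CmA}{\varepsilon}\Big)$$

*episodes. Its running time is polynomial in this number.*

### 2.3 Lower Bound

We use two tools. The first concerns $J$ independent random *gadgets*, of which a uniformly chosen one is special and the others are ordinary. Suppose that, whatever the learner does, its observations in $n_0$ visits to a special and to an ordinary gadget have total variation distance at most $1/20$. A learner making at most $n$ visits in total then names the special gadget with probability at most

$$\frac1J+\frac n{Jn_0}+\frac1{20}.\tag{6}$$

To see this, let $E_j$ be the event that the learner names gadget $j$ or visits it more than $n_0$ times. Making $j$ special changes the probability of $E_j$ by at most $1/20$. When all gadgets are ordinary, $\sum_j\mathbb P(E_j)\le1+n/n_0$.

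The second tool is a *corridor* with $k$ layers of $u$ states each. Entry leads to a uniform state of the first layer. Each state has one independent, uniformly chosen correct action. It leads to a uniform state of the next layer, or from the last layer to the exit. All other actions lead to a dead state without further reward. For $A\ge4$,

$$\mathbb P(\text{one of the first }n\text{ entries reaches the exit})\le n2^{-k}\qquad\text{if }n\le uA/4.\tag{7}$$

For the proof, draw in advance the state that each entry would meet in each layer. For each state also draw an independent uniform rank in $\{1,\dots,A\}$, and declare the correct action to be the one tried with that rank among the distinct actions tried there. An entry can pass a layer only if the rank of its state is at most the number of entries assigned to that state. This has probability at most $(1+n/u)/A\le1/2$, independently across layers.

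**Theorem 5.** *Let $C\ge3$, $m\ge2$, $A\ge\log_2(40m)$ and $\varepsilon\le1/8$. There is a horizon $H=O(\log(CmA))$ with the following property. Any learner that finds an $\varepsilon$-optimal policy with probability at least $3/4$ in all MDPs of horizon $H$ satisfying Assumptions 1 and 2 with $\theta=\xi=0$ needs $\Omega(\Lambda/\log^5m)$ episodes.*

*Proof.* We treat the four terms separately, padding shorter MDPs with trivial layers. In (ii)–(iv), a deterministic binary tree lets the learner choose one of $C-1$ leaves, and each tree node has its own color.

*(i) The term $mA/\varepsilon^2$.* Take $m$ equally likely initial states of one color. In each, a random action has Bernoulli rewards with mean $1/2+4\varepsilon$, and the others have mean $1/2$. By Pinsker's inequality, the actions of a state are gadgets with $n_0=\Omega(1/\varepsilon^2)$.

In $n$ episodes a given state is visited at most $20n/m$ times with probability at least $19/20$. By (6), its best action is found with probability at most $1/A+20n/(mAn_0)+1/10$. A successful learner must be right in an expected fraction of at least $9/16$ of the states. Hence $n=\Omega(mAn_0)$.

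*(ii) The term $CA/\varepsilon^2$.* Among all $(C-1)A$ actions at the leaves, one has mean $1/2+4\varepsilon$ and the others have mean $1/2$. Apply (6).

*(iii) The term $CmA/\varepsilon$.* Each leaf leads with probability $2\varepsilon$ into its own corridor, and otherwise to the dead state. The corridors have $u=m-1$ and $k=\lceil\log_2(10uA)\rceil$. The exit of the special corridor pays 1, and all other rewards are 0. Each corridor has one color per layer, as does the dead state. Both assumptions hold exactly.

In $n_0=uA/(320\varepsilon)$ visits to a leaf, there are more than $uA/4$ entries with probability at most $1/40$. By (7) the exit is therefore seen with probability at most $1/20$. Apply (6).

*(iv) The term $Cm/\varepsilon^2$.* Set $k:=\lceil\log_2(40m)\rceil\le A$, $\lambda:=k^2\varepsilon$ and $t:=\lfloor1/(64k\lambda^2)\rfloor$. If $t<k$, then $1/\varepsilon<8k^3$ and the claim follows from (iii). So assume $t\ge k$.

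Each leaf leads uniformly to $m$ states of its own, which share a color. In each of these states, $k$ actions have Bernoulli rewards with means $1/2+\lambda x_i$, in an independent random order. The other actions pay 0. We take

$$x_i=\cos\frac{2\pi i}k\ \text{ at the special leaf},\qquad x_i=\cos\frac{(2i+1)\pi}k\ \text{ at the other leaves}.$$

States of one color have equal values. The special leaf is better by $\lambda(1-\cos(\pi/k))\ge2\varepsilon$.

The two lists $(x_i)$ have equal power sums in all degrees below $k$. Their random permutations therefore have equal mixed moments in these degrees. For a given state, draw $t$ rewards in advance for each of the $k$ actions, and encode them as signs. The density of these $kt$ signs with respect to the uniform distribution has Fourier coefficients of size at most $(2\lambda)^j$ in degree $j$. The coefficients of degree below $k$ agree in the two cases. Hence the squared $L^2$ distance of the densities is at most

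$$4\sum_{j\ge k}(4\lambda^2kt)^j\le8\cdot16^{-k}.$$

For all $m$ states together, the total variation distance is at most $2m4^{-k}\le1/40$.

In $n_0=mt/6$ visits to the leaf, some state is seen more than $t$ times with probability at most $m2^{-t}\le1/40$. So (6) applies with $n_0=\Omega(m/(k^5\varepsilon^2))$. $\square$

## 3 REGRET

The *regret* $R(T)$ is $T$ times the optimal expected return minus the expected reward collected in $T$ episodes. The algorithm of Section 2 may lose a constant amount in each exploratory episode, because a trial action leads to states where it does not know what to do. On the other hand, exploring in all layers at once may visit exponentially many states.

### 3.1 Algorithm

We let each experiment be prepared by a coarser copy of the same procedure. Set

$$B:=6H^2A\ell,\qquad\eta_j:=(4B)^j\frac{\varepsilon}{100H^2}\qquad(j=0,1,\dots).$$

*Level $j$* is a copy of Prune with parameter $\eta_j$ and its own intervals, which it keeps between calls. If $100H\eta_j\ge1$, it immediately returns all actions. Otherwise it runs as in Figure 1, with two changes.

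1. Before scouting a prefix, it calls level $j+1$ on that prefix and uses the returned sets as candidates.
2. Before each round, including step 1 of Scout, it completes the policy of that round. For each remaining layer in turn, it calls level $j+1$ and appends the first returned action in each state.

The overall algorithm builds a policy by $H$ calls of level 0 and then plays it forever.

### 3.2 Analysis

No call removes an optimal action, so all candidate sets are admissible. Calls of one level are never nested, and other levels do not change its intervals. Hence Lemma 3 applies to each level separately. We use the value of $P$ for level 0, which bounds the others.

Let $M_j$ be the number of calls of level $j$, so that $M_0=H$. A pass makes at most

$$H\big(1+(A+1)H\big)+3A\ell H\le B$$

calls of the next level. Thus $M_{j+1}\le B(M_j+P)$, and

$$M_j+P\le(2B)^j(H+P).$$

At every level that plays episodes we have $(2B)^j\le1/\eta_0$. The total number of calls is therefore polynomial, and the union bound of Section 2 still applies. By Lemma 3, level $j$ itself plays at most $(2B)^j\tilde O(CmA/\eta_j^2)$ episodes.

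Consider a policy played by level $j$. In every layer, its actions were chosen from sets returned for the policy's own prefix by a call of level at most $j+1$. By (1) and (5), its loss is at most $100H^2\eta_{j+1}=400H^2B\eta_j$. This also holds when level $j+1$ returns all actions, since (5) is then trivial.

The total loss of level $j$ is consequently at most

$$(2B)^j\,\tilde O\Big(\frac{CmAB}{\eta_j}\Big)=2^{-j}\,\tilde O\Big(\frac{CmA^2}{\varepsilon}\Big).$$

Summing over $j$ gives the first part of the next theorem. For the second part take $\delta=1/T$ and $\varepsilon=A\sqrt{Cm/T}+100H^2\max(\theta,\xi)$. If this exceeds or equals 1, the claim is trivial.

**Theorem 6.** *Under the conditions of Theorem 4, with probability at least $1-\delta$ the losses of the policies played in the first $T$ episodes sum to at most $\tilde O(CmA^2/\varepsilon)+\varepsilon T$, for all $T$. In particular, under Assumptions 1 and 2 with known $T$, $\theta$ and $\xi$,*

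$$R(T)\le\tilde O\big(A\sqrt{CmT}\big)+100H^2\max(\theta,\xi)\,T.$$

### 3.3 Lower Bound

The dependence on $A$ is worse than for bandits because each of the $A$ trial actions needs its own good continuation. This cost cannot be avoided.

**Theorem 7.** *Let $A\ge2$, $H\ge1$ and $T\ge8mA^{2H}$. For every learner there is an MDP with $m$ initial states, deterministic transitions, $C=1$ and $\theta=\xi=0$ in which*

$$R(T)=\Omega\big(16^{-H}H^{-1}A^{1-2^{-H}}\sqrt{mT}\big).$$

*For $A\ge4$ and $H=\lceil\log_2\log_2A\rceil$, this is $\Omega(A\sqrt{mT}/\log^5A)$.*

*Proof.* Set

$$\tau:=\frac{4^{-H}}8,\qquad x_h:=A^{2^{h-H}},\qquad n_1:=\frac T{2m},\qquad n_{h+1}:=\frac{n_hx_h}{A^2},\qquad\kappa_h:=\frac\tau{4\sqrt{n_{h+1}}}.$$

Then $1\le n_{h+1}\le n_h/2$ and $n_{H+1}=n_H/A$. Since $x_{h+1}=x_h^2$, the quantity

$$Z:=\frac{A^{h-1}n_h}{\sqrt{n_{h+1}}}=A^h\sqrt{\frac{n_h}{x_h}}=A^{1-2^{-H}}\sqrt{n_1}$$

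does not depend on $h$.

The MDP consists of $m$ complete $A$-ary trees with equally likely roots. At each node of layer $h$, one independent random action is *good*. It pays $1/H$ with probability $1/2+\kappa_h$, while the other actions pay $1/H$ with probability $1/2$. All nodes of a layer have the same optimal value. We bound the regret averaged over the good actions.

Call a node in layer $h$ *busy* if it is visited at least $n_h$ times. We use the following expected fractions:

- $f_1$ is the fraction of busy roots. Chebyshev's inequality gives $f_1\ge1/2$.
- For $h>1$, $f_h$ is the fraction of nodes in layer $h$ that are busy and are entered by a bad action.
- $g_h$ is the fraction of nodes in layer $h$ whose good child is busy.

Fix a node in layer $h$. Let $\mathbb P_a$ be the law of the run when its good action is $a$, and $\mathbb P_0$ the law when it has no good action. Stop the run when child $a$ becomes busy. By Pinsker's inequality, the stopped runs under $\mathbb P_a$ and $\mathbb P_0$ have total variation distance at most $\tau$.

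Let $X$ be the number of busy children. Let $Y_a$ count the children that become busy before child $a$, or all busy children if $a$ never does. Then

$$\frac1A\sum_aY_a=X\Big(1-\frac{X+1}{2A}\Big)\ge\frac X4.$$

Both $Y_a$ and the event that child $a$ becomes busy are determined by the stopped run. Hence the good child is busy with probability at most $\mathbb E_0X/A+\tau$. Also, the expected number of busy bad children is at least $\mathbb E_0X/4-A\tau$. Averaging over the layer gives

$$f_{h+1}\ge\frac{g_h-\tau}4-\tau.\tag{8}$$

At a busy node whose good child is not busy, bad actions are played at least $n_h/2$ times. Similarly, each terminal node counted in $f_{H+1}$ accounts for at least $n_{H+1}$ bad plays. Therefore

$$H\cdot R(T)\ge\frac{\tau mZ}8\max\big\{f_1-g_1,\dots,f_H-g_H,\ f_{H+1}\big\}.$$

If $f_h-g_h\le\tau$ for all $h\le H$, then (8) gives $f_{h+1}\ge f_h/4-2\tau$. It follows that $f_{H+1}\ge4^{-H}/2-8\tau/3\ge\tau$. So the maximum is always at least $\tau$, and $R(T)\ge\tau^2mZ/(8H)$. $\square$

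## 4 WHEN COLORS DO NOT SUFFICE

For colored bandits, the bound of (Ortner, 2010) involves only the colors and the promising arms. One might hope that, similarly, only the states visited by optimal policies matter here. This is false.

**Theorem 8.** *For every $k\ge4$ and every learner there is an MDP with $A=4$, $C=4k+1$, $H=O(k)$, $\theta=0$ and optimal return 1 such that:*

*(i) every optimal policy visits at most $k$ states per layer, and every positive gap $\Delta(s,a)$ is at least $1/k$;*

*(ii) with probability at least $7/8$, the learner receives no reward in its first $2^k$ episodes.*

*Proof.* Draw a secret word $y^*\in\{1,\dots,4\}^k$ uniformly. After $h\le k$ steps the state is a pair $(i,y)$, where $y$ is the word of actions played and $i\le h$ points to one of its letters. The $h$-th action appends a letter, and with probability $1/h$ the pointer moves to it. The color of $(i,y)$ within its layer is $(i,y_i)$.

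After $k$ steps the state enters a corridor with $3k$ layers, whose states inherit the color $(i,y_i)$. If $y=y^*$, this corridor has one state per layer. Otherwise it has $2^k$ states per layer and is shared by all words with the same pair $(i,y_i)$. In both cases the exit pays 1 if $y_i=y_i^*$, and 0 otherwise. The dead state has a separate color.

After $1\le h\le k$ steps we have

$$V^*(i,y)=\frac hk\,\mathbf 1\{y_i=y_i^*\}+\frac{k-h}k.$$

In a corridor the value is the reward at its exit. Hence $\theta=0$. A wrong letter has gap $1/k$, and gaps in corridors are 0 or 1. Optimal policies spell $y^*$, which proves (i).

Now run the learner in the auxiliary MDP in which every word leads to a wide corridor and all rewards are 0. This run is independent of $y^*$. It can be coupled to agree with the true run until the learner spells $y^*$ or reaches an exit. In $2^k$ episodes, the first event has probability at most $2^{-k}$. By (7), applied to the $4k$ wide corridors, the second has probability at most $4k\cdot4^{-k}$. The sum is at most $1/8$. $\square$

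The episodes are needed as well. Without them, even knowledge of the values does not prevent exponential regret.

**Example:** Consider an average reward MDP on the complete 4-ary tree of depth $k$. Each inner node has five actions, in independent random order. Four lead to the children and one leads to the parent. At the root, the fifth action is instead a loop with reward 1. At a leaf, all actions lead to the parent. All other rewards are 0.

The optimal average reward is 1, and the optimal bias of a node is minus its depth. Coloring by depth is thus exact and uses $k+1$ colors. The diameter is $2k$, and every stationary deterministic policy visits at most $2k+1$ states from any start.

Start at a child of the root. At each inner node, the upward action is equally likely to have any of the five ranks among the distinct actions tried there, independently across nodes. Before leaving a node upward, the learner must therefore enter two new children on average, and leave each of them upward. By induction, reaching the root takes at least $2^{k-1}$ steps in expectation. Hence every learner's expected regret, averaged over the action orders, has limit inferior at least $2^{k-1}$.

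## 5 DISCUSSION AND PROBLEMS

Similarity of states can be used without transferring any action from one state to another. What is transferred is the value, and this spares the learner from exploring a state merely to find out whether it is worth visiting. The results extend directly to other descriptions of similarity. For instance, if $V^*$ is 1-Lipschitz in a known metric, a partition of each layer into sets of diameter $\theta$ satisfies Assumption 1.

Several questions remain. We have not optimized the powers of $H$, either in the bounds or in the admissible size of $\theta$ and $\xi$. Theorems 6 and 7 match in $A$, $m$ and $T$ for large $T$, but they do not determine the dependence of the regret on $C$. The lower bound for the term $Cm/\varepsilon^2$ uses logarithmically many actions, and that term may be smaller when $A$ is constant.

Finally, the example shows that a small diameter cannot replace the episodes. It would be interesting to know which weaker ability to return to known states suffices in the average reward setting.
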